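# Batched Bandits with Finite ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for batched neural bandits treat the network as a kernel. We determine the minimax regret when the reward is a finite ReLU network and the contexts are adversarial. Consider Lipschitz networks of depth at least three with $p$ parameters on $\mathbb R^d$, a horizon $T$ and $B\ge p$ batches. The regret is $\tilde\Theta(\sqrt{pT}+p^{1-1/d}T/B)$ with fixed batches and $\tilde\Theta(\sqrt{pT}+pT/B^{1+1/d})$ with adaptive ones. Thus the exponential advantage of adaptive batches for linear rewards does not survive. For networks of fixed size whose first layer has rank one, the adaptive rate holds with $(d+1)/2$ in place of $d$. That result rests on a sharp ordered incidence bound for points and hyperplanes. We also give a lower bound for every rank and an upper bound for bounded rank in high dimension.

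## 1 Introduction

A contextual bandit learner repeatedly chooses among $K$ feature vectors and earns a noisy reward. In clinical trials and large recommendation systems, rewards are collected only a few times. The horizon is then divided into $B$ batches, whose endpoints are either fixed in advance or chosen as the contexts arrive.

For linear rewards in fixed dimension the two schemes are very different. Regret $\tilde O(\sqrt T)$ takes about $\sqrt T$ fixed batches [12], but only $O(\log T)$ adaptive ones [1, 22]. Gu, Karbasi, Khosravi, Mirrokni and Zhou [10] asked what happens for more general rewards. Their BatchNeuralUCB has regret $\tilde O(\tilde d\sqrt T+\tilde dT/B)$ with fixed batches, and $\tilde O(\tilde d\sqrt T)$ with about $\tilde d\log T$ adaptive ones. Here $\tilde d$ is the effective dimension of the neural tangent kernel. It can grow polynomially with $T$, and the analysis keeps the features close to their initial values. This leaves open how many batches are needed when the reward is a finite network with unknown features.

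We answer this question. Our contributions are as follows.

- For networks of depth at least three, we find the minimax regret of both schemes. The bounds match in $T$, $B$ and $p$ up to logarithms. For $B\ge p$, adaptivity reduces the cost of batching by a factor of only $(B/p)^{1/d}$.
- For networks whose first layer has rank one, we find the exact exponent of the trade-off. The lower bound already holds for one neuron.
- For rank $r$, we reduce the problem to counting points that avoid flats of codimension $r$. The governing exponent is at least $d-(d-r)2^{-r}$, and at most $(1-c_r)d$ for large $d$.

The table gives the number of batches needed to match the fully sequential regret, up to factors $T^{o(1)}$.

| Rewards | Fixed | Adaptive |
|---|---|---|
| Linear [1, 12, 22] | $\sqrt T$ | $\log T$ |
| Rank-one first layer, fixed size | $\sqrt T$ | $T^{(d+1)/(2d+6)}$ |
| Depth at least 3, $p$ parameters | $\sqrt T\,p^{1/2-1/d}$ | $(pT)^{d/(2d+2)}$ |

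**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, $\mathcal X$ is the unit ball of $\mathbb R^d$, and $\sigma(z)=z_+=\max\{z,0\}$. Constants in $O$, $\Omega$ and $\lesssim$ may depend on $d$ and the depth. A tilde also hides powers of $\log T$.

## 2 Related Work

**Batched Bandits.** Beyond linear models, tight results are known for nonparametric rewards with i.i.d. contexts [14] and for kernel bandits without contexts [17]. For general classes, low adaptivity is usually obtained from a small eluder dimension [23, 15]. That dimension is already large for one ReLU neuron [7, 16], and our lower bounds build on the hidden caps used there. Our algorithm combines inverse gap weighting [2, 8] with a median form of weighted majority. Its stopping rule is a truncated analogue of the rules in [1, 10, 15].

**Incidence Lower Bounds.** Cohen, Pohoata and Zakharov [5] considered points in the unit square, each with a line through it that stays $\epsilon$ away from *all other* points. They proved that there are at most $\epsilon^{-3/2-o(1)}$ such points, and Pohoata [19] showed that this is sharp. For lines in higher dimensions see [13, 18]. We need flats in $\mathbb R^d$ that avoid only the *earlier* points.

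From [5] we take the anisotropic boxes, the direction counts, and the plan of following an initial estimate by the high–low inequality [11, 21]. We add an initial estimate that respects the order, and we replace their analysis of Lipschitz functions by a short random walk argument.

## 3 Problem Setting

**Model.** In round $t\le T$, an adversary who knows the past chooses $x_{t,1},\dots,x_{t,K}\in\mathcal X$, where $K\ge2$. The learner picks $a_t$, and we write $x_t=x_{t,a_t}$.

**Reward.** The reward is $y_t=h(x_t)+\xi_t$, where $\xi_t$ is centered and $1$-sub-Gaussian given everything preceding it.

Fix $L\ge3$. Consider ReLU networks with biases that have at most $L$ affine layers and at most $p$ nonzero parameters, each in $[-1,1]$. Let $\mathcal F_p$ be the set of $1$-Lipschitz functions $\mathcal X\to[0,1]$ that they compute. The subclass $\mathcal F_{p,r}$ requires the first weight matrix to have rank at most $r$.

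**Goal.** The learner minimizes
$$R_T=\mathbb E\sum_{t\le T}\Big(\max_ah(x_{t,a})-h(x_t)\Big).$$

**Batch Setting.** There are at most $B\le T$ batches. One randomized policy is used throughout a batch, and the rewards are revealed when it ends. In the *fixed* scheme the endpoints are deterministic. In the *adaptive* scheme the learner may end the batch after any round, using the contexts, actions and revealed rewards. We write $R^{\rm fix}(\mathcal F)$ and $R^{\rm ada}(\mathcal F)$ for the minimax regrets, and put $J=\min\{p,B\}$.

## 4 Algorithms

Assume $p\le T$. Let $\mathcal G$ be a $1/T$-net of the reward class in the supremum norm, contained in that class. Discretizing the nonzero parameters gives $\Gamma:=1+\log|\mathcal G|=O(p\log T)$.

The algorithm also takes a finite family $\mathcal A$ of *tests* $\varphi:\mathcal X\to\{-1,0,1\}$. Put $\gamma=\sqrt{KT/p}$ and $\beta=8\log(2|\mathcal A|T^2)$.

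**Algorithm 1 (MedianIGW).** At the start of batch $b$, do the following, with sums taken over the rounds of earlier batches.

1. Set $\pi_b(f)\propto\exp\big(-\frac18\sum_s(y_s-f(x_s))^2\big)$ on $\mathcal G$. Let $m_b(x)$ be a median of $f(x)$ under $\pi_b$.
2. Let $\mathcal V_b$ consist of the $f\in\mathcal G$ with
$$\Big|\sum_s\varphi(x_s)(y_s-f(x_s))\Big|\le\sqrt{\beta\sum_s\varphi(x_s)^2}\quad\text{for all }\varphi\in\mathcal A.$$
If there is none, take $\mathcal V_b=\mathcal G$.
3. Let $\hat f_b(x)$ be the projection of $m_b(x)$ onto $[\min_{\mathcal V_b}f(x),\max_{\mathcal V_b}f(x)]$. Let $W_b(x)$ be the length of this interval.
4. In each round, let $\hat a$ maximize $\hat f_b(x_{t,a})$ and put $\mathrm{gap}_a=\hat f_b(x_{t,\hat a})-\hat f_b(x_{t,a})$. Play $a\ne\hat a$ with probability $P(a)=1/(K+\gamma\,\mathrm{gap}_a)$, and play $\hat a$ otherwise.

A *scale* is a power of two $\Delta\in[1/(2T),1]$. We use two test families.

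- *Cell tests.* For each scale, partition $\mathcal X$ into $O(\Delta^{-d})$ cells of diameter at most $\Delta/4$, and take their indicators with both signs. Here $\beta=O(\log T)$.
- *Comparison tests.* Take $\operatorname{sign}(f-f')\mathbf 1\{|f-f'|\ge\Delta/2\}$ for all $f,f'\in\mathcal G$ and all scales. Here $\beta=O(p\log T)$.

### 4.1 Fixed Batch Size Scheme

A batch ends every $\ell=\lceil T/B\rceil$ rounds.

### 4.2 Adaptive Batch Size Scheme

Fix a tolerance $\epsilon$. Batch $b<B$ ends once it has $\ell=\lceil2T/B\rceil$ rounds, or once
$$\sum_{t\text{ in batch }b}W_b(x_t)^2\,\mathbf 1\{W_b(x_t)>\epsilon\}\ge1.\tag{1}$$
This rule uses no reward from the current batch.

## 5 Main Results

Upper bounds below depend on $K$ only through a factor $\sqrt K$ in the first term. In the statements, $K$ is fixed.

**Theorem 5.1.** Let $10d^2\le p\le T^{d/(d+2)}$. For every $B$,
$$R^{\rm fix}(\mathcal F_p)=\tilde\Theta\Big(\sqrt{pT}+\frac{TJ^{1-1/d}}{B}\Big),\qquad R^{\rm ada}(\mathcal F_p)=\tilde\Theta\Big(\sqrt{pT}+\frac{TJ}{B^{1+1/d}}\Big).$$

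**Remark 5.2.** At the largest allowed $p$, the first term reaches $T^{(d+1)/(d+2)}$, the familiar rate for all Lipschitz functions. The second terms are necessary even with noiseless rewards and contexts announced in advance.

**Theorem 5.3.** Fix $p\ge10d^2$. For $1\le r\le d$, let $\kappa_r=d-(d-r)2^{-r}$, so that $\kappa_1=(d+1)/2$ and $\kappa_d=d$. For every $B$:

(a) $R^{\rm ada}(\mathcal F_{p,r})=\Omega(\sqrt T+TB^{-1-1/\kappa_r})$.

(b) $R^{\rm ada}(\mathcal F_{p,1})=\tilde O(\sqrt T+TB^{-1-1/\kappa_1+\eta})$ for every fixed $\eta>0$.

(c) There are $c_r>0$ and $d_r$, depending only on $r$, such that for $d\ge d_r$,
$$R^{\rm ada}(\mathcal F_{p,r})=\tilde O\big(\sqrt T+TB^{-1-1/((1-c_r)d)}\big).$$

Theorem 5.3 follows from a geometric statement.

**Definition 5.4.** Let $N_r(\epsilon)$ be the largest $n$ for which there are $x_1,\dots,x_n\in\mathcal X$ and $r\times d$ matrices $U_t$ with $\|U_t\|\le1$ such that
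$$\|U_t(x_s-x_t)\|\ge\epsilon\quad\text{for all }s<t.$$

Such points are $\epsilon$-separated, so $N_r(\epsilon)\lesssim\epsilon^{-d}$.

**Theorem 5.5.** As $\epsilon\to0$:

(a) $N_r(\epsilon)\gtrsim\epsilon^{-\kappa_r}$.

(b) $N_1(\epsilon)\le\epsilon^{-(d+1)/2-o(1)}$.

(c) $N_r(\epsilon)\lesssim\epsilon^{-(1-c_r)d}$ for $d\ge d_r$.

## 6 Proof of the Main Results

### 6.1 Upper Bounds in Theorems 5.1 and 5.3

Fix $g\in\mathcal G$ with $\|g-h\|_\infty\le1/T$. Call a batch *good* if $g$ has passed all tests at its start and at the start of every earlier batch.

For a given test, the signed noise summed over its first $n$ nonzero rounds is $\sqrt n$-sub-Gaussian. By a union bound, with probability at least $1-1/T$ all these sums are at most $\sqrt{\beta n}/2$ in absolute value. Replacing $h$ by $g$ adds at most $1\le\sqrt{\beta n}/2$, so on this event all batches are good.

In a good batch, subtracting the test inequalities of $f$ and $g$ gives the following fact.

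**(∗)** If $f\in\mathcal V_b$ and a test satisfies $\varphi\cdot(f-g)\ge\frac\Delta2|\varphi|$ everywhere, then $\varphi(x_s)\ne0$ in at most $16\beta/\Delta^2$ rounds of earlier batches.

The first lemma says that the median is inaccurate in few batches. Let $E_b=\sum_{t\text{ in batch }b}(m_b(x_t)-g(x_t))^2$.

**Lemma 6.1.** $\mathbb E\sum_b\min\{1,E_b\}\le40\Gamma$.

*Proof.* Let $Z_b$ be the sum of the unnormalized weights in step 1, divided by the weight of $g$. Then $Z_1=|\mathcal G|$ and $Z_b\ge1$. Put $v_t=f(x_t)-g(x_t)$. With sums over the $\ell_b$ rounds of batch $b$, define
$$E_b(f)=\sum v_t^2,\qquad M_b(f)=\exp\sum\big(v_t\xi_t/2-v_t^2/8\big).$$
By Cauchy–Schwarz,
$$\log\frac{Z_{b+1}}{Z_b}\le\frac{\ell_b}T+\frac12\log\mathbb E_{\pi_b}M_b(f)+\frac12\log\mathbb E_{\pi_b}e^{-E_b(f)/8}.$$
The middle term has nonpositive expectation, by optional stopping and Jensen's inequality.

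Let $Y(f)\in[0,E_b]$ be the part of $E_b$ coming from rounds with $|v_t|\ge|m_b(x_t)-g(x_t)|$. Then $E_b(f)\ge Y(f)$. Since $m_b$ is a median, $\mathbb E_{\pi_b}Y\ge E_b/2$. Convexity gives
$$\mathbb E_{\pi_b}e^{-E_b(f)/8}\le\tfrac12(1+e^{-E_b/8})\le1-\tfrac1{20}\min\{1,E_b\}.$$
Now sum over $b$. ∎

The next lemma is a variant of the inequality in [8]. Write $e_{t,a}=|\hat f_b(x_{t,a})-g(x_{t,a})|$.

**Lemma 6.2.** For any set $S$ of arms, the conditional expected regret of round $t$ under $g$ is at most
$$\frac{2K}\gamma+2\max_{a\in S}e_{t,a}+\frac\gamma2\sum_{a\notin S}P(a)e_{t,a}^2,$$
where an empty maximum is zero.

*Proof.* If $a^*$ is optimal for $g$, the regret is at most
$$\sum_aP(a)\,\mathrm{gap}_a+\sum_aP(a)e_{t,a}+e_{t,a^*}-\mathrm{gap}_{a^*}.$$
The first sum is at most $(K-1)/\gamma$. Bound the errors of arms in $S$ by their maximum. For the other arms in the second sum, use $e\le1/\gamma+\gamma e^2/4$. If $a^*\notin S$, use $e\le1/(\gamma P(a^*))+\gamma P(a^*)e^2/4$ together with $1/P(a^*)\le K+\gamma\,\mathrm{gap}_{a^*}$. ∎

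Call a round *late* if the preceding rounds of its batch contribute at least $1$ to $E_b$. In all other rounds take $S=\emptyset$. In a good batch, projection does not increase the error, so the squared errors played in these rounds sum to at most $2\min\{1,E_b\}$. Hence, for any sets $S_t$ determined before $a_t$ is drawn,
$$R_T\le\tilde O(\sqrt{KpT})+\mathbb E\sum_{t\text{ good, late}}\Big(2\max_{a\in S_t}e_{t,a}+\frac\gamma2e_{t,a_t}^2\mathbf 1\{a_t\notin S_t\}\Big).\tag{2}$$
By Lemma 6.1, the expected number of batches with a late round is $\tilde O(J)$.

**Fixed scheme.** Use cell tests and put $\epsilon=J^{-1/d}$. Give an arm with error $e>\epsilon$ the *type* $(\Delta,C)$, where $\Delta<e\le2\Delta$ and $C$ is its cell at scale $\Delta$. There are $O(\epsilon^{-d})=O(J)$ types. A type is *full* once $C$ has been played more than $16\beta/\Delta^2$ times. Let $S_t$ consist of the arms with error at most $\epsilon$ or with a full type.

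Plays of one type before it is full contribute $O(\beta)$ to the squared errors. The quadratic part of (2) is therefore $O(\gamma\beta J)=\tilde O(\sqrt{KpT})$.

If an arm has type $(\Delta,C)$ in a good batch, some $f\in\mathcal V_b$ differs from $g$ by more than $\Delta$ at that arm. Since $f-g$ is $2$-Lipschitz, (∗) shows that the type was not full when the batch began. So each type occurs as a full type in at most one good batch. The linear part of (2) is thus at most
$$\tilde O(\epsilon\ell J)+O\Big(\ell\sum_{\Delta\ge\epsilon/2}\Delta^{1-d}\Big)=\tilde O(\ell J^{1-1/d}).$$
This proves the fixed upper bound in Theorem 5.1.

**Adaptive scheme.** Say that $\mathcal A$ has *exponent* $\kappa\ge1$, with constant $C_0\ge1$, if the following holds for every $g\in\mathcal G$ and every scale $\Delta$.

- Each pair $(x,f)$ with $|f(x)-g(x)|>\Delta$ is assigned a test satisfying $\varphi\cdot(f-g)\ge\frac\Delta2|\varphi|$.
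- Any sequence of such pairs in which each test vanishes at all earlier points has length at most $C_0\Delta^{-\kappa}$.

**Lemma 6.3.** In this case, the choice $\epsilon=4(1152C_0\beta/B)^{1/\kappa}$ gives $R_T=\tilde O(\sqrt{KpT}+\epsilon JT/B)$.

*Proof.* We first show that the budget never binds during good batches. For this purpose, apply the stopping rule without the restriction $b<B$.

Consider the good rounds with $W_b(x_t)>\epsilon$ and $2\Delta<W_b(x_t)\le4\Delta$. Each has an $f_t\in\mathcal V_b$ with $|f_t(x_t)-g(x_t)|>\Delta$, and hence a test. By (∗), this test is nonzero in at most $16\beta/\Delta^2$ rounds of earlier batches. By (1), at most $1/(4\Delta^2)$ of the rounds under consideration precede $t$ in its own batch.

As in [23], greedy coloring splits these rounds into at most $18\beta/\Delta^2$ sequences in which each test vanishes at all earlier points. Their squared widths therefore sum to at most $288C_0\beta\Delta^{-\kappa}$. Summing over $\Delta>\epsilon/4$ gives at most $B/2$. So (1) ends at most $B/2$ good batches. The length limit ends fewer than $B/2$ batches before round $T$, which proves the claim.

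Now take $S_t=\{a:e_{t,a}\le\epsilon\}$ in (2). In good batches $e_{t,a_t}\le W_b(x_t)$, and the sum in (1) never exceeds $2$. Each batch with a late round thus contributes at most $2\epsilon\ell+\gamma$. ∎

Cell tests have exponent $d$, because each cell occurs at most once in such a sequence. This proves the adaptive upper bound in Theorem 5.1. Parts (b) and (c) of Theorem 5.3 follow from Lemma 6.3, Theorem 5.5 and the next lemma.

**Lemma 6.4.** If $N_r(\epsilon)\lesssim\epsilon^{-\kappa}$, then comparison tests for $\mathcal F_{p,r}$ have exponent $\kappa$.

*Proof.* Assign to $(x,f)$ the test comparing $f$ with $g$. We must bound the length of a sequence with $|f_t(x_t)-g(x_t)|>\Delta$ and $|f_t(x_s)-g(x_s)|<\Delta/2$ for $s<t$.

Cut $\mathbb R$ into half-open intervals of length $\Delta/4$ and color them red or blue at random. Keep $t$ if $g(x_t)$ is red and every point within $3\Delta/4$ of $f_t(x_t)$ is blue. This constrains at most eight distinct intervals, so some coloring keeps a $2^{-8}$ fraction of the indices.

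For kept $s<t$, we have $|g(x_s)-f_t(x_t)|>3\Delta/4$, and so $|f_t(x_s)-f_t(x_t)|>\Delta/4$. The function $f_t$ is $1$-Lipschitz and factors through an orthogonal projection of rank $r$. Hence at most $N_r(\Delta/4)$ indices are kept. ∎

### 6.2 Lower Bounds in Theorems 5.1 and 5.3

We use bumps
$$\phi_i(x)=\sigma\big(\epsilon-\|U_i(x-z_i)\|_1\big)/d$$
of height $\epsilon_0=\epsilon/d$, and rewards $\frac12+\sum_i\pm\phi_i$. To *show* $z_i$ means to give arm 1 the context $z_i$, and all other arms a context $z_0$ at which every bump vanishes.

For $\mathcal F_p$, take $U_i=I$. Then $n$ bumps with disjoint supports fit in $\mathcal X$ if $\epsilon$ is at most a small multiple of $n^{-1/d}$. Each uses $6d+2$ parameters, so any $p'=\lfloor p/(9d)\rfloor$ of them may be active together. Put $J'=\min\{p',B\}$.

**The first term.** Use standard Gaussian noise and $p'$ bumps with random signs and height $c\sqrt{p'/T}$, for a small constant $c$. This height is allowed because $p\le T^{d/(d+2)}$. Show each center for $\lfloor T/p'\rfloor$ rounds.

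Flipping one sign changes the law of the observations by KL divergence at most $1/2$. By Pinsker's inequality, each of these choices is wrong with probability at least $1/4$. The regret is $\Omega(\sqrt{pT})$. A single rank-one bump gives $\Omega(\sqrt T)$ for $\mathcal F_{p,r}$.

If $B>T/2$, the first term dominates. Otherwise, form $2B$ consecutive blocks of $\ell=\lfloor T/(2B)\rfloor$ rounds. Call a block *blind* if it lies inside one batch. At least $B$ blocks are blind.

**Fixed scheme.** The blind blocks are known in advance. Show $J'$ bumps of height of order $J'^{-1/d}$, with random signs, in $J'$ of these blocks. Show $z_0$ elsewhere. The regret is $J'\epsilon_0\ell/2$, as required.

**Adaptive scheme.** For $\mathcal F_p$, take $2B$ disjoint bumps, with $\epsilon\gtrsim B^{-1/d}$. For $\mathcal F_{p,r}$, take $z_0,\dots,z_{2B}$ and the $U_i$ from Theorem 5.5(a), with $\epsilon\gtrsim B^{-1/\kappa_r}$, and set $J'=1$. In both cases $\phi_i(z_j)=0$ for $j<i$. Show $z_i$ in block $i$.

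Draw independent labels $\varsigma_i$, equal to each of $\pm1$ with probability $J'/(8B)$ and to $0$ otherwise. Let $h=\frac12+\sum\varsigma_i\phi_i$, summed over the first $J'$ nonzero labels.

Rewards before block $i$ depend only on earlier labels. So whether block $i$ is blind, and the actions in it if it is, are independent of $\varsigma_i$. Suppose it is blind and fewer than $J'$ earlier labels are nonzero. Its regrets under $\varsigma_i=1$ and $\varsigma_i=-1$ then sum to $\epsilon_0\ell$, so its conditional expected regret is at least $J'\epsilon_0\ell/(8B)$.

By Markov's inequality, with probability at least $1/2$ fewer than $J'$ labels are nonzero in total. The expected number of such blocks is therefore at least $B/2$. The regret is at least $J'\epsilon_0\ell/16$, which gives both claims. ∎

### 6.3 Proof of Theorem 5.5(a)

We induct on $r$, for all $d\ge r$, starting from $N_0=1$. Take radii $\varrho\in[1/2,3/4]$ spaced by $2\epsilon$, and a maximal $4\sqrt\epsilon$-separated set of unit vectors $u$. At each $\varrho u$, center a disc of radius $\sqrt\epsilon/2$ orthogonal to $u$. There are $\Omega(\epsilon^{-(d+1)/2})$ discs. Order them by increasing $\varrho$.

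If $x$ lies in an earlier disc $(\varrho',u')$ and $\theta=\|u-u'\|$, then
$$\langle u,x\rangle\le\varrho'-\theta^2/4+\theta\sqrt\epsilon/2\le\varrho-\epsilon,$$
because either $\varrho'\le\varrho-2\epsilon$ or $\theta\ge4\sqrt\epsilon$.

Inside each disc, place a scaled copy of the sequence for dimension $d-1$, rank $r-1$ and separation $2\sqrt\epsilon$. Add the row $u$ to its matrices. The resulting exponent is
$$\frac{d+1}2+\frac12\big(d-1-(d-r)2^{1-r}\big)=\kappa_r.\qquad∎$$

For $r=1$, the single neuron $\frac12\sigma(\langle u,x\rangle-\varrho+\epsilon)$ can therefore replace the bump in Section 6.2.

### 6.4 Proof of Theorem 5.5(b)

We need four lemmas. The first is a standard regularization.

**Lemma 6.5.** Given $\nu$ partitions of an $n$-element set, put $\theta=(1+\log_2n)^{-\nu}$. There is a subset of size at least $\theta n/2$ on which any two nonempty cells of the same partition have sizes within a factor $4\nu/\theta$.

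*Proof.* Keep at least $\theta n$ elements whose original cell in partition $j$ has size in a common range $[n_j,2n_j)$, for every $j$. They meet at most $n/n_j$ cells of partition $j$. Repeatedly empty any such cell with fewer than $\theta n_j/(2\nu)$ remaining elements. This removes at most $\theta n/2$ elements. ∎

The second supplies incidences in the correct order.

**Lemma 6.6.** Let $\mathcal P$ and $\mathcal H$ partition an ordered $N$-element set. Suppose that cells of $\mathcal P$ have at least $u$ elements, that $\mathcal H$ has at most $H$ cells, and that a cell of $\mathcal P$ and a cell of $\mathcal H$ share at most $v$ elements. Then for at least $uN^2/(32Hv)$ pairs $s\le t$, the $\mathcal P$-cell of $s$ meets the $\mathcal H$-cell of $t$.

*Proof.* Call $\tau$ *central* if at least a quarter of its $\mathcal P$-cell is $\le\tau$, and at least $N/(4H)$ elements of its $\mathcal H$-cell are $\ge\tau$. Each condition fails for at most $N/4$ elements. So at least $N/(2v)$ pairs of cells share a central element. Each gives at least $uN/(16H)$ pairs $s\le\tau\le t$, and different pairs of cells give different pairs $(s,t)$. ∎

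The third gives ordered forms of the high–low inequality and of the double large sieve [4].

**Lemma 6.7.** Let $\Lambda\ge1$ and $k=d-1\ge1$. Let $x_s=(a_s,b_s)\in[0,1]^k\times[0,1]$ for $s\le N$, with at most $m_1$ of them in any cube of side $1/\Lambda$.

(i) Let $(c_t,e_t)\in[0,1]^k\times\mathbb R$, with at most $m_2$ in any cube of side $1/\Lambda$. Suppose $|\phi(y)|\le\Lambda(1+\Lambda|y|)^{-2}$. Suppose $\hat\phi$ is supported in $\Lambda/2\le|\lambda|\le2\Lambda$, or in $[-2,2]$ if $\Lambda=1$. Then
$$\Big|\sum_{s\le t}\phi(b_s-\langle c_t,a_s\rangle-e_t)\Big|\lesssim\Lambda^{(d+1)/2}\sqrt{m_1m_2}\,N\log(2N).$$

(ii) Let $\|v_t\|\le\Lambda$, with at most $m_2$ of the $v_t$ in any unit cube. Then
$$\Big|\sum_{s<t}e^{\mathrm i\langle v_t,x_s-x_t\rangle}\Big|\lesssim\Lambda^{d/2}\sqrt{m_1m_2}\,N\log(2N).$$

*Proof.* As in the Rademacher–Menshov argument, repeated halving splits the range of summation into products $A\times A'$ with $\sum\sqrt{|A||A'|}\lesssim N\log(2N)$. It suffices to prove each bound on a product, with $\sqrt{|A||A'|}$ in place of $N\log(2N)$.

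Suppose $\hat G$ is supported within distance $O(\Lambda)$ of the origin. Then $G=G*\chi$ for a Schwartz kernel $\chi$ at scale $1/\Lambda$, so $|G|^2\lesssim|G|^2*|\chi|$. Hence
$$\sum_s|G(x_s)|^2\lesssim m_1\Lambda^d\|G\|_2^2.\tag{3}$$
Let $\omega$ be a Schwartz function with $|\omega|\ge1$ on the unit cube and $\hat\omega$ supported in the unit ball.

For (i), put $G_t(a,b)=\omega(a)\phi(b-\langle c_t,a\rangle-e_t)$. Its Fourier transform has modulus $|\hat\phi(\lambda)\hat\omega(\xi+\lambda c_t)|$. So $G_t$ and $G_{t'}$ are orthogonal unless $\|c_t-c_{t'}\|\lesssim1/\Lambda$. In that case, integrating in $b$ and then in $a$ gives
$$|\langle G_t,G_{t'}\rangle|\lesssim\Lambda(1+\Lambda|e_t-e_{t'}|)^{-2}.$$
Thus $G=\sum_{t\in A'}G_t$ satisfies $\|G\|_2^2\lesssim\Lambda m_2|A'|$. Apply (3) and Cauchy–Schwarz over $s\in A$.

For (ii), use $G_t(x)=\omega(x)e^{\mathrm i\langle v_t,x-x_t\rangle}$. These are orthogonal unless $\|v_t-v_{t'}\|\le2$, so $\|G\|_2^2\lesssim m_2|A'|$. Conclude in the same way. ∎

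The last lemma says that a walk with arbitrary step lengths cannot concentrate on a thin set. For $z=(i,j)$, write $|z|=i+j$.

**Lemma 6.8.** Let $1\le q\le M$. To each $z\in\mathbb Z_{\ge0}^2$ with $|z|\le M-q$, assign an integer $1\le l(z)\le M-|z|$. A walk starts at $(0,0)$, adds $l(z)$ to a uniformly chosen coordinate, and stops once $|z|>M-q$. If $\mathsf p(z)$ is its probability of visiting $z$, then
$$\sum_{|z|\le M-q}\mathsf p(z)^2\le\frac{4M}{\log(2eM)}.$$

*Proof.* Run two independent copies $(i,j)$ and $(i',j')$, always moving one with the smaller $|z|$. If both paths contain a nonterminal site, both walkers are there when the first one leaves it. So the sum is at most the expected number of moves made while $Y=(i-j)-(i'-j')$ is zero.

Each move changes $Y\in[-2M,2M]$ by $\pm l$ with equal probabilities, and the step lengths total at most $2M$. Let $\Phi(y)=|y|\log(2eM/|y|)$, with $\Phi(0)=0$. This function increases in $|y|$ and is at most $2M$. By symmetry, it is enough to bound its expected change from $y\ge0$.

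- If $y=0$, the change is $\Phi(l)\ge\log(2eM)$.
- If $0<y<l$, it is at least $\Phi(2y)/2-\Phi(y)=-y\log2\ge-l$.
- If $y\ge l$, put $\tau=l/y$. It equals $-\frac y2[(1+\tau)\log(1+\tau)+(1-\tau)\log(1-\tau)]\ge-y\tau^2\ge-l$.

Summing over the moves proves the claim. ∎

*Proof of Theorem 5.5(b).* The case $d=1$ is trivial, so let $k=d-1\ge1$ and $\kappa=(d+1)/2$. Fix integers $q\ge4d$ and $M\ge q$. Decreasing $\epsilon$ by a constant factor, assume $\epsilon=\delta^M$ with $\delta$ a power of $1/2$. From now on constants may depend on $q$ and $M$, and $\lessapprox$ also hides powers of $\log(1/\epsilon)$.

**Step 1: Boxes.** At the cost of a factor $d$, assume that the last coordinate of every $U_t$ is largest in absolute value. Writing $x_t=(a_t,b_t)$, we obtain $c_t\in[-1,1]^k$ such that
$$D(s,t)=b_s-b_t-\langle c_t,a_s-a_t\rangle$$
satisfies $|D(s,t)|\ge\epsilon$ for $s<t$.

Let $\lfloor\cdot\rfloor_i$ round each coordinate down to a multiple of $\delta^i$. For $i+j\le M$, partition the indices into *$(i,j)$-boxes* according to the label
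$$\big(\lfloor a_t\rfloor_i,\ \lfloor c_t\rfloor_j,\ \lfloor b_t-\langle\lfloor c_t\rfloor_j,a_t\rangle\rfloor_{i+j}\big).$$
Split each box into *parts* according to $\lfloor c_t\rfloor_{j+q}$. Apply Lemma 6.5 to all these partitions, and keep only the resulting subset.

Let $n_{i,j}$ be the largest size of an $(i,j)$-box, and $V_{i,j}$ the largest number of parts in one. There are $O(1)$ boxes at $(0,0)$, so the original length satisfies $n\lessapprox n_{0,0}$. The $(i+1,j)$-boxes refine the $(i,j)$-boxes, so
$$1\le V_{i+1,j}\le V_{i,j}\le\delta^{-kq}.$$
For $z=(i,j)$, put $F(z)=\log_{1/\delta}n_{i,j}$. If $|z|\le M-q$, also put $\rho(z)=\log_{1/\delta}(V_{i,j}/V_{i+q,j})$. Then $0\le\rho\le kq$, and $\sum_i\rho(i,j)\le kq^2$ by telescoping. Therefore
$$\sum_z\rho(z)^2\le Mk^2q^3.\tag{4}$$

**Step 2: Rescaling.** Take a largest $(i,j)$-box, with label $(a_0,c_0,b_0)$ and size $N=n_{i,j}$. Put $M'=M-i-j$ and
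$$\tilde a=\frac{a-a_0}{\delta^i},\quad\tilde c=\frac{c-c_0}{\delta^j},\quad\tilde b=\frac{b-\langle c_0,a\rangle-b_0}{\delta^{i+j}},\quad\tilde e=\tilde b-\langle\tilde c,\tilde a\rangle.$$
The coordinates of $\tilde a,\tilde b,\tilde c$ lie in $[0,1)$, and
$$\tilde D(s,t):=\tilde b_s-\langle\tilde c_t,\tilde a_s\rangle-\tilde e_t=D(s,t)/\delta^{i+j}.$$
Thus $|\tilde D(s,t)|\ge\delta^{M'}$ for $s<t$. The rescaled points are then $\Omega(\delta^{M'})$-separated. For small $\delta$ this gives
$$F(z)\le dq\quad\text{if }|z|>M-q.\tag{5}$$

For $l\le M'$, group the indices of the box into *point cells* by $\lfloor(\tilde a,\tilde b)\rfloor_l$, and into *plane cells* by $\lfloor(\tilde c,\tilde e)\rfloor_l$. A point cell is exactly an $(i+l,j)$-box.

A plane cell meets at most $k+2$ of the $(i,j+l)$-boxes. Indeed, on it $\lfloor a\rfloor_i$ and $\lfloor c\rfloor_{j+l}$ are constant, and
$$b-\langle\lfloor c\rfloor_{j+l},a\rangle=\text{const}+\delta^{i+j}\big(\tilde e+\langle\tilde c-\lfloor\tilde c\rfloor_l,\tilde a\rangle\big)$$
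ranges over an interval of length at most $(k+1)\delta^{i+j+l}$.

**Step 3: Initial estimate.** Suppose $M'\ge q$, and let $w=\delta^q$. Apply Lemma 6.6 to the point and plane cells of level $q$. By regularity and $\tilde e\in(-k,1)$, we may take
$$u\gtrapprox n_{i+q,j},\qquad v\lessapprox n_{i+q,j}/V_{i+q,j},\qquad H\le dV_{i,j}/w.$$
If the point cell of $s$ and the plane cell of $t$ share an index $\tau$, then $|\tilde D(s,t)|\le2dw$, because $\tilde D(\tau,\tau)=0$.

Fix a nonnegative Schwartz function $\psi$ that is positive on $[-2d,2d]$, with $\hat\psi$ supported in $[-1,1]$. Put $\psi_w=w^{-1}\psi(\cdot/w)$, and let $I(w)=\sum_{s\le t}\psi_w(\tilde D(s,t))$, summed over the box. We have shown
$$I(w)\gtrapprox N^2\delta^{\rho(z)}.\tag{6}$$

**Step 4: Descent to the finest scale.** Let $w'=\delta^{M'+1}$. The rapid decay of $\psi$ makes the terms with $s<t$ negligible in $I(w')$, so $I(w')\lesssim N/w'$.

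Split $\hat\psi(w\lambda)-\hat\psi(w'\lambda)$ smoothly into dyadic pieces at frequencies $\Lambda=1,2,4,\dots,1/w'$. This difference vanishes at zero. So for $\alpha\le2$, the $\alpha$-th derivative of a piece is $O(\min\{1,w\Lambda\}\Lambda^{-\alpha})$. Its inverse transform is therefore $O(\min\{1,w\Lambda\})$ times a function allowed in Lemma 6.7(i).

For each $\Lambda$, choose $1\le l\le M'$ with $\delta^{1-l}\le\Lambda\le\delta^{-1-l}$. By Step 2,
$$m_1\lesssim\delta^{-d}n_{i+l,j},\qquad m_2\lesssim\delta^{-d}n_{i,j+l}.$$
Also $\min\{1,w\Lambda\}\le\delta^{(q-l)_+-1}$ and $1+\kappa+d\le3d$. Hence
$$I(w)\lessapprox N\max_{1\le l\le M'}\delta^{(q-l)_+-\kappa l-3d}\sqrt{n_{i+l,j}\,n_{i,j+l}},$$
where the term $l=M'$ absorbs $I(w')$.

Compare this with (6), absorbing the logarithmic factors into $\delta^{-d}$. Since $q\ge4d$, we have $4d-(q-l)_+\le4dl/q$. So for small $\delta$, every $z$ with $|z|\le M-q$ has an $l=l(z)\in[1,M-|z|]$ such that
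$$F(i,j)\le\frac{F(i+l,j)+F(i,j+l)}2+\Big(\kappa+\frac{4d}q\Big)l+\rho(i,j).\tag{7}$$

**Step 5: Averaging.** Sum (7) along the walk of Lemma 6.8 and take expectations. By (4), (5) and Cauchy–Schwarz,
$$F(0,0)\le dq+\Big(\kappa+\frac{4d}q\Big)M+\sum_z\mathsf p(z)\rho(z)\le M\Big(\kappa+\frac{4d}q+\frac{dq}M+\frac{2kq^{3/2}}{\sqrt{\log(2eM)}}\Big).$$
Given $\eta>0$, choose $q$ and then $M$ so that the last bracket is at most $\kappa+\eta$. Then $n\lessapprox\epsilon^{-\kappa-\eta}$. ∎

### 6.5 Proof of Theorem 5.5(c)

We induct on $r$. Part (b) gives $c_1=1/4$ and $d_1=3$. For $r\ge2$, put
$$c=c_{r-1},\qquad M=\lceil32r/c\rceil,\qquad Q=\lceil rd/M\rceil+r+1.$$
Take $d\ge d_{r-1}$ so large that $10Q+5\le cd/2$. Assume $\epsilon=w^M$ with $w$ a small power of $1/2$, and let $\vartheta=n\epsilon^d$. We show $\vartheta\lessapprox w^{cd/8}$, which gives the claim with $c_r=c/(9M)$.

**Initial estimate.** For $0\le i\le M$, partition the indices by the grid cube of side $w^i$ containing $x_t$. Split each cube into parts by rounding the entries of $U_t$ to multiples of $w$. Apply Lemma 6.5, and let $V_i$ be the largest number of parts in a cube. Since $1\le V_M\le\dots\le V_0\lesssim w^{-rd}$, some $i<M$ has $V_{i+1}/V_i\gtrsim w^{rd/M}$.

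Rescale a fullest cube of level $i$ to $[0,1)^d$. The separation becomes $\epsilon'=w^{M-i}\le w$, and the cube has $N\gtrapprox\vartheta\epsilon'^{-d}$ indices. If $N\le w^{-Q}$, then $\vartheta\lessapprox w^{d-Q}$ and we are done.

Otherwise, apply Lemma 6.6 to the subcubes and to the partition by $(U_t,U_tx_t)$ rounded to multiples of $w$. The latter has $O(V_iw^{-r})$ cells. We obtain $\gtrapprox N^2w^{Q-1}$ pairs $s\le t$ for which $D(s,t)=U_t(x_s-x_t)$ has norm at most $Cw$, for a constant $C$. At least $N^2w^Q$ of them have $s<t$.

**A large Fourier coefficient.** Let $S(\xi)=N^{-2}\sum_{s<t}e^{\mathrm i\langle\xi,D(s,t)\rangle}$. Choose a nonnegative Schwartz function $\psi$ on $\mathbb R^r$ that is at least $1$ on the ball of radius $C$, with $\hat\psi$ supported in the unit ball. Let $P$ be the Taylor polynomial of $\hat\psi$ at zero of degree $4Q-1$. Let $\chi$ be smooth, equal to $1$ on the unit ball and supported in its double. Put $w'=w^{1/d}\epsilon'$ and
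$$\hat\phi(\xi)=\hat\psi(w\xi)-P(w\xi)\chi(w'\xi).$$

On $\|y\|\ge\epsilon'$, the inverse transform of the second term is smaller than every power of $w$. Also $|\hat\phi(\xi)|\lesssim(w\|\xi\|)^{4Q}$. Therefore
$$w^Q\le N^{-2}\Big|\sum_{s<t}\phi(D(s,t))\Big|\lesssim\int_{\|\xi\|\le2/w'}(w\|\xi\|)^{4Q}|S(\xi)|\,d\xi.$$
The region $\|\xi\|\le w^{-1/2}$ contributes $O(w^{2Q-r/2})$. Outside it, the frequencies with $|S(\xi)|\le\|\xi\|^{-5Q}$ contribute $O(w^{4Q})$. Both are $o(w^Q)$. So some $\xi$, with $\Lambda=\|\xi\|\in[w^{-1/2},2/w']$, has $|S(\xi)|>\Lambda^{-5Q}$. Lemma 6.7(ii) with $v_t=U_t^\top\xi$ now gives
$$\Lambda^{-10Q}\lessapprox\Lambda^dm_1m_2/N^2.\tag{8}$$

**Reducing the rank.** Put $\mu=\Lambda\epsilon'\le2w^{-1/d}$. By separation,
$$m_1\lesssim(1+1/\mu)^d\lesssim\Lambda^2\mu^{-d}.$$

Consider the indices whose $v_t$ lie in one unit cube, and let $v$ be one of these vectors. Cut $[0,1]^d$ into $O(\Lambda^2\mu^{-d})$ pieces of diameter at most $\mu/(4\sqrt d)$. Cut each piece into $O(\Lambda)$ slices on which $\langle v,x\rangle$ varies by at most $\mu/4$.

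Within a slice, $|\langle\xi,D(s,t)\rangle|\le\mu/2$. So for $s<t$, the component of $D(s,t)$ orthogonal to $\xi$ has norm at least $\epsilon'/2$. Project the $U_t$ onto $\xi^\perp$ and rescale the slice into $\mathcal X$. This shows that the slice has at most $N_{r-1}(1/\Lambda)$ indices. By induction,
$$m_2\lesssim\Lambda^3\mu^{-d}\Lambda^{(1-c)d}.$$

Substituting into (8) gives
$$\vartheta^2\lessapprox\Lambda^{10Q+5-cd}\le\Lambda^{-cd/2}\le w^{cd/4}.\qquad∎$$

## 7 Conclusions

We determined the trade-off between batches and regret for deep ReLU networks and for networks with one learned feature. In both cases, polynomially many batches are necessary even when they are chosen adaptively.

The results are information-theoretic: the algorithm enumerates a net, and the constants depend on $d$. The exact exponent remains open for ranks $1<r<d$. It also remains open for general two-layer networks of fixed size, where our bounds place it between $(d+1)/2$ and $d$.
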